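# One Unknown Sign per Device: The Latency of Over-the-Air Distributed Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot *distributed principal component analysis* (DPCA) combines $K$ local estimates of an $M$-dimensional subspace of $\mathbb R^N$. If the devices know their channels, their signals can be added over the air and the latency is independent of $K$. Time sharing needs no such knowledge, but its latency is linear in $K$. We ask whether coding can close this gap without transmit *channel state information* (CSI). We show that it cannot, even if the channel is constant, the server knows it perfectly, and each device knows it up to one sign. At any fixed total *signal-to-noise ratio* (SNR), every scheme with error of the centralized order needs $\Omega(KM(N-M)/(N_{\rm r}\ln K))$ slots, where $N_{\rm r}$ is the number of receive antennas. For many devices with weak local data, a blind energy detector attains this order over Rayleigh fading. Superposition then improves on time sharing and on separate digital transmission by a factor of order exactly $\ln K$. Two further converses hold at every SNR. They limit the gain to $O(\ln K)$ in fixed dimension and to $O(\sqrt K)$ in all dimensions. The main proof replaces each device's data by a surrogate of small variance that has the same conditional mean at the receiver. The variance is bounded by a von Neumann entropy.

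## I. Introduction

A standard way to find the *principal components* (PCs) of a distributed dataset is to compute them locally and average the results at a server [2]. Chen, Larsson and Huang [1] designed an analog *multiple-input-multiple-output* (MIMO) uplink for this task, and found that the server loses little by not knowing the channel. Their devices take turns, so the latency is $KN$ slots. They set aside simultaneous transmission because it appeared to need transmit CSI and tight synchronization, and they identified the latency of large populations as a problem for further study. This paper asks whether that latency is a feature of their design or a limit on all designs.

The answer matters beyond PCA. On a synchronized Gaussian multiple-access channel, uncoded superposition gives an error of order $1/K$ with fixed bandwidth. This is exponentially better than separate source and channel coding [3]–[5], and it is the main theoretical argument for over-the-air aggregation. It is not obvious that the gain disappears with transmit CSI. The server may know the channel even if the devices do not. Energies add whatever the phases are. Moreover, a sign is invisible modulo two, so lattice codes [6] can compute binary linear functions over a channel with unknown signs.

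Existing negative results do not exclude these possibilities. Zero-mean fading is known to degrade type-based access [7], and error bounds are available within particular families of non-coherent schemes [8], [9]. Separation theorems have been proved for reliably reproducing the sources over channels with unknown phases [10], [11], but aggregation does not require reproducing them. The estimation converse of Lee, Barnes and Özgür [5] covers arbitrary encoders. However, it also holds for synchronized channels, so it permits the full factor-$K$ gain.

We prove converses for arbitrary encoders under a very weak assumption: one sign per device, fixed for the whole transmission, is unknown to the devices. The contributions are as follows.

- *Converse for All Schemes:* Let $C$ be the sum-capacity bound for the whole transmission. Orthogonal access delivers a normalized Fisher information of at most $2C$, and the converse of [5] allows $2KC$. We prove the bound $O(C\ln K)$ at fixed SNR in every dimension, and in fixed dimension at every SNR bounded away from zero. We prove the bound $18\sqrt K\,C$ without restriction.

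- *Optimal Latency:* A blind type-based scheme matches the first bound, including its logarithm, when the local data are weak. Thus receive CSI does not affect the order of the optimal latency. In contrast, one bit of transmit CSI per device can reduce the latency by a factor of order $K/\ln K$.

When the SNR and the dimension both grow, our bounds do not determine the order of the gain. In that regime we prove only the upper bounds just listed.

Section II gives the models and metrics. Section III proves the converse, and Section IV presents the matching scheme. Section V treats partial synchronization and raw samples, and Section VI concludes.

## II. Models and Metrics

### A. Distributed Principal Component Analysis

We use the data model of [1]. The ground truth is a matrix $\mathbf U\in\mathbb R^{M\times N}$ with orthonormal rows, where $M<N$. Its projector is $\mathbf P=\mathbf U^\top\mathbf U$, and the rows of $\mathbf U^\perp$ form an orthonormal basis of the complement. Device $k$ holds

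$$\mathbf U_k=\mathbf U+\mathbf Z_k,$$

where all entries of the data noise $\mathbf Z_k$ are independent $\mathcal N(0,\sigma_{\rm d}^2)$. We write $d=M(N-M)$ for the dimension of the Grassmannian. Information is measured in nats.

### B. Modelling Communication without Transmit CSI

All devices may transmit in all slots. The server receives

$$\mathbf y_t=\sum_{k=1}^K\epsilon_k\mathbf G_{k,t}\mathbf x_{k,t}+\mathbf w_t,\qquad t=1,\dots,T. \tag{1}$$

The $\epsilon_k$ are independent fair signs, and the $\mathbf w_t$ are independent $\mathcal{CN}(0,\mathbf I_{N_{\rm r}})$. The matrices $\mathbf G_{k,t}\in\mathbb C^{N_{\rm r}\times N_{\rm t}}$ have an arbitrary joint law. Let $G$ denote these matrices together with any shared randomness. The data, the signs, the receiver noise and $G$ are mutually independent.

In a *scheme*, device $k$ computes its signal from $\mathbf U_k$, $G$ and private randomness in an arbitrary way. The server computes a rank-$M$ orthogonal projector $\tilde{\mathbf P}$ from the received signal, $G$ and the signs. The total received SNR must satisfy, for every $\mathbf U$,

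$$\frac1{N_{\rm r}T}\sum_{k,t}\mathsf E\|\mathbf G_{k,t}\mathbf x_{k,t}\|^2\le\gamma .$$

Model (1) covers every fading law that is unchanged when one device's channel is negated. Examples are Rayleigh fading with any coherence time and independent uniform phase offsets. For Rayleigh fading without transmit CSI, $\gamma$ is the total transmit power per slot, which is the channel SNR of [1]. We put

$$n=2N_{\rm r}T,\qquad C=\frac n2\ln(1+\gamma).$$

### C. PC Error Metric

As in [1], the error is the *mean square subspace distance* (MSSD). We take its worst case,

$$d_{\rm ms}=\sup_{\mathbf U}\mathsf E\|\tilde{\mathbf P}-\mathbf P\|_F^2 .$$

With ideal links and many devices, its leading term is $2d\sigma_{\rm d}^2/K$.

**Definition 1 (Optimal Latency).** For $a\ge1$, the latency $T^\star(a)$ is the least $T$ for which some scheme has $d_{\rm ms}\le 2ad\sigma_{\rm d}^2/K$.

## III. Limits of PC Estimation for Coherent MIMO Receivers

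### A. Reduction to an Information Bound

Let $\mathbf U$ be uniformly distributed. Let $p$ be the density of the received signal given $\mathbf U$, $G$ and the signs, and define

$$J=\mathsf E\|(\nabla_{\mathbf U}\ln p)\,\mathbf U^{\perp\top}\|_F^2 .$$

The following is a van Trees inequality [12] for subspaces.

**Lemma 1.** Every estimator satisfies $d_{\rm ms}\ge 2d^2/(J+2Nd)$.

*Proof:* See Appendix A.

To bound $J$, condition on $\mathbf U$ and $G$. Let $Z_k$ be the vectorization of $\mathbf Z_k\mathbf U^{\perp\top}/\sigma_{\rm d}$. Let $X_k$ stack the real and imaginary parts of $\sqrt2\,\mathbf G_{k,t}\mathbf x_{k,t}$ over all slots. This gives an instance of the following problem.

The pairs $(Z_k,X_k)$ are independent, with $Z_k\sim\mathcal N(0,\mathbf I_d)$, $X_k\in\mathbb R^n$ and $\sum_k\mathsf E\|X_k\|^2\le n\gamma$. With independent noise $W\sim\mathcal N(0,\mathbf I_n)$, set

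$$Y=W+\sum_k\epsilon_kX_k,\qquad \varphi=\mathsf E\Big[\sum_kZ_k\,\Big|\,Y,\epsilon\Big],\qquad \mathcal J=\mathsf E\|\varphi\|^2. \tag{2}$$

The score of an observation is the conditional mean of the score of the data. Hence $\sigma_{\rm d}^2J$ is the average of $\mathcal J$ over $\mathbf U$ and $G$. Also, $Kd-\mathcal J$ is the least mean square error in computing $\sum_kZ_k$. Bounds on $\mathcal J$ therefore apply to over-the-air averaging in general.

We repeatedly use the inequality

$$\mathsf E\|\mathsf E[Z\mid S]\|^2\le2I(Z;S), \tag{3}$$

valid for standard Gaussian $Z$ and any $S$ (cf. [13]). It holds because a law with mean $m$ has divergence at least $\|m\|^2/2$ from the standard Gaussian.

Applying (3) to $\sum_kZ_k/\sqrt K$ gives $\mathcal J\le2KC$, which is the bound of [5]. Under time sharing, the vectors $\mathsf E[Z_k\mid Y,\epsilon]$ are orthogonal, and (3) gives

$$\mathcal J\le2C. \tag{4}$$

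The same holds for separate digital messages of total entropy at most $C$.

In bounding $\mathcal J$ we may assume that each $X_k$ takes finitely many values. Indeed, $\mathcal J$ is the supremum of $2\mathsf E\langle\sum_kZ_k,g\rangle-\mathsf E\|g\|^2$ over bounded continuous functions $g(Y,\epsilon)$. It is therefore lower semicontinuous along increasingly fine quantizations of the $X_k$ toward zero.

### B. Information Delivered by Superposition

The obstacle to (4) is that the estimates of different $Z_k$ may point in the same direction. We remove it by constructing a surrogate for each $Z_k$. Define

$$g_0(x)=(1+x)\ln(1+x)-x\ln x .$$

**Lemma 2 (Surrogate Data).** Let $(Z,X)$ be one of the pairs in (2), with sign $\epsilon$. There is a function $\eta=\eta(W,\epsilon,X)\in\mathbb R^d$ such that

1. $\mathsf E[\eta\mid W+\epsilon X,\epsilon]=\mathsf E[Z\mid W+\epsilon X,\epsilon]$;
2. $\mathsf E[\eta\mid W,\epsilon]=\epsilon\,b(W)$ for some function $b$;
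3. $\mathsf E[\|\eta\|^2\mid\epsilon]\le2n\,g_0\big(\mathsf E\|X\|^2/(4n)\big)$.

*Proof:* See Appendix B.

The construction uses Helstrom's symmetric logarithmic derivative [14], and the variance bound uses Nayak's entropy argument [16]. The channel itself is classical. Quantum states serve only as a proof device, as in the bound of Kerenidis and de Wolf for locally decodable codes [17].

Let $\eta_k$ be the surrogate of device $k$. The output $Y$ is the sum of $W+\epsilon_kX_k$ and terms independent of device $k$ and $W$. Property 1 therefore gives $\varphi=\mathsf E[\sum_k\eta_k\mid Y,\epsilon]$. Given $W$, the surrogates are independent, and by Property 2 they have mean zero. Property 3 and the concavity of $g_0$ now yield

$$\mathcal J\le\sum_k\mathsf E\|\eta_k\|^2\le2nK\,g_0\Big(\frac{\gamma}{4K}\Big). \tag{5}$$

Since $g_0(x)\le x[1+\ln(1+1/x)]$, this proves the first part of our main result.

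**Theorem 1 (Information without Transmit CSI).** For all $K$, $d$, $n$ and $\gamma>0$, and all pairs $(Z_k,X_k)$ as in (2),

$$\mathcal J\le\frac{n\gamma}2\Big[1+\ln\Big(1+\frac{4K}\gamma\Big)\Big], \tag{6}$$

$$\mathcal J\le dC\Big[18+8\ln\Big(1+\frac KC\Big)\Big], \tag{7}$$

$$\mathcal J\le18\sqrt K\,C. \tag{8}$$

*Proof:* Bound (6) follows from (5). See Appendices C and D for (7) and (8).

Bound (6) uses only the receiver noise to mask a device. Bounds (7) and (8) also use the signals of the other devices, which is why they grow only logarithmically with the SNR.

### C. Error and Latency Analysis

Let $\mathcal J^\star$ be the minimum of $Kd$ and the right-hand sides of (6)–(8). It is concave and nondecreasing in $\gamma$. We may therefore average over $\mathbf U$ and $G$ and apply Lemma 1.

**Theorem 2 (Error of Any Scheme).** Every scheme for the channel (1) satisfies

$$d_{\rm ms}\ge\frac{2d^2\sigma_{\rm d}^2}{\mathcal J^\star+2Nd\sigma_{\rm d}^2}.$$

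**Corollary 1.** If $K\ge4aN\sigma_{\rm d}^2$, then, for a constant $c_a>0$ depending only on $a$,

$$T^\star(a)\ge\frac{c_a}{N_{\rm r}}\max\Big\{\frac{Kd}{\gamma\ln(e+K/\gamma)},\ \frac{K+\sqrt K\,d}{\ln(1+\gamma)}\Big\}.$$

*Proof:* By Theorem 2, meeting the target requires

$$\mathcal J^\star\ge Kd/a-2Nd\sigma_{\rm d}^2\ge Kd/(2a).$$

Bounds (6) and (8) give the terms containing $d$. Bound (7) gives $x[18+8\ln(1+1/x)]\ge1/(2a)$ for $x=C/K$. Hence $C/K$ is bounded below in terms of $a$. ∎

The condition on $K$ says that the target error is at most a quarter of that of a random guess. The corollary has two consequences for the design in [1].

- At fixed SNR, with $N_{\rm r}=O(M)$ and $M\le N/2$, every scheme needs $\Omega(KN/\ln K)$ slots. The $KN$ slots of time sharing can be reduced by at most a logarithmic factor.
- If each device has its own fixed power budget, then $\gamma=O(K)$. The latency is still $\Omega((K+\sqrt Kd)/(N_{\rm r}\ln K))$.

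**Remark 1 (Value of One Bit).** Take $N_{\rm t}=N_{\rm r}=M\le N/2$, $\mathbf G_{k,t}=\mathbf I_M$, $\gamma=1$ and $1\le N\sigma_{\rm d}^2\le K/64$. Suppose that device $k$ learns $\epsilon_k$ and sends a multiple of $\epsilon_k\mathbf U_k$ at full power. After $N$ slots the server has an estimate of each entry of $\mathbf U$ with variance at most $2\sigma_{\rm d}^2/K$. By (9) below, this meets the target with $a=16$. Without the signs, Corollary 1 requires $\Omega(KN/\ln K)$ slots.

## IV. PC Estimation for Blind MIMO Receivers

We now show that the logarithm in (6) is necessary. In this section the channel matrices have independent $\mathcal{CN}(0,1)$ entries, are constant over all slots, and are known to no one.

### A. Design of Blind PC Estimator

The design is a form of type-based access [7] with vector quantization, as in [18], [19]. Its gain has a simple source. A histogram of $K$ words of $\log_2K$ bits has only $O(K)$ bits of entropy, because it does not record who sent which word. Yet it determines the average of each of the $\log_2K$ bits.

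Fix a word length $\ell$, and let $\mathbf R$ be a shared, uniformly random orthogonal matrix of size $MN$. Define $m(\theta)=\operatorname{erf}(\theta/\sqrt2)$.

1. Device $k$ takes the signs of the entries of $\mathbf R\operatorname{vec}(\mathbf U_k)$. It cuts them into $\lceil MN/\ell\rceil$ words, padding the last with independent fair signs.
2. Each word position receives $2^\ell$ slots, indexed by $s\in\{\pm1\}^\ell$. The device sends a pulse of energy $E_{\rm p}=\gamma2^\ell/K$ from its first antenna in the slot indexed by its word.
3. For the $i$-th coordinate of each word, the server computes
$$\hat m_i=\frac1{KE_{\rm p}N_{\rm r}}\sum_ss_i\|\mathbf y_s\|^2 .$$
It clips $\hat m_i$ to $[-m(1),m(1)]$ and applies $m^{-1}$ to obtain $\hat\theta_i$.
4. The server sets $\operatorname{vec}(\hat{\mathbf U})=\sigma_{\rm d}\mathbf R^\top\hat\theta$. It outputs the projector of the nearest matrix $\tilde{\mathbf U}$ with orthonormal rows.

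The SNR constraint holds with equality. The last step loses only a constant factor, since

$$\|\tilde{\mathbf P}-\mathbf P\|_F^2=2\|(\tilde{\mathbf U}-\mathbf U)(\mathbf I-\mathbf P)\|_F^2\le8\|\hat{\mathbf U}-\mathbf U\|_F^2. \tag{9}$$

### B. Error Performance Analysis

**Theorem 3 (Error of Blind PC Estimation).** Suppose that $1\le\ell\le\log_2K$ and $N\sigma_{\rm d}^2\ge4\ln K$. The scheme uses $T=2^\ell\lceil MN/\ell\rceil$ slots and achieves

$$d_{\rm ms}\le160\,MN\sigma_{\rm d}^2\Big[\frac1K+\frac{(1+1/\gamma)^2}{N_{\rm r}2^\ell}\Big].$$

*Proof:* See Appendix E.

The condition on $\sigma_{\rm d}^2$ describes many devices with weak data. For example, it holds for large $K$ when the centralized error per component, which is of order $N\sigma_{\rm d}^2/K$, is held fixed. We have not optimized the constants.

**Theorem 4 (Optimal Latency).** Fix $\gamma\ge1$ and $a\ge1440$. Suppose that $K\ge4$, $M\le N/2$, $N_{\rm r}\le\sqrt K$, $\log_2K\le MN$ and

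$$4\ln K\le N\sigma_{\rm d}^2\le K/(4a).$$

Then, with or without receive CSI,

$$T^\star(a)=\Theta\Big(\frac{KMN}{N_{\rm r}\ln K}\Big).$$

Every time-sharing scheme and every scheme with separate digital messages needs $\Omega(KMN/N_{\rm r})$ slots. The implied constants depend only on $\gamma$ and $a$.

*Proof:* The lower bound is Corollary 1, which allows receive CSI. For the upper bound, take $\ell=\lfloor\log_2(K/N_{\rm r})\rfloor=\Theta(\ln K)$. Then $N_{\rm r}2^\ell\ge K/2$ and $T\le2KMN/(N_{\rm r}\ell)$. Since $MN\le2d$, Theorem 3 gives $d_{\rm ms}\le1440\cdot2d\sigma_{\rm d}^2/K$. The last claim follows by using (4) in the proof of Corollary 1. ∎

## V. Extension to Partial Synchronization and Raw Samples

First, let the signs have an arbitrary joint law, and let $\kappa\in[1,K]$ be the largest eigenvalue of $\mathsf E[\epsilon\epsilon^\top]$. The properties in Lemma 2 hold for each value of the sign. Consequently,

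$$\mathcal J\le\sum_k\mathsf E\big[\|\eta_k\|^2-\|b_k\|^2\big]+\sum_{j,k}\mathsf E[\epsilon_j\epsilon_k]\,\mathsf E\langle b_j,b_k\rangle\le\kappa\sum_k\mathsf E\|\eta_k\|^2 .$$

**Corollary 2.** For arbitrarily distributed signs, (6) holds with its right-hand side multiplied by $\kappa$.

In particular, pairwise independent fair signs suffice for (6). Such signs can be generated from $\lceil\log_2(K+1)\rceil$ unknown bits in the whole network.

The corollary also covers limited feedback in model (1). Suppose that the server first broadcasts $F$ bits computed from the channel, and that the SNR constraint holds conditionally on $G$ and these bits. For a unit vector $v$, independent fair signs satisfy $\mathsf E\exp(\langle v,\epsilon\rangle^2/4)\le\sqrt2$. Given a feedback word of conditional probability $p$, Jensen's inequality thus gives $\kappa\le4\ln(\sqrt2/p)$. The mean of this bound is at most $3F+2$. At fixed SNR, the proof of Corollary 1 then gives

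$$(F+1)\,T=\Omega\Big(\frac{Kd}{N_{\rm r}\ln K}\Big).$$

Next, replace the additive data model by raw samples. Device $k$ holds a matrix $\mathbf S_k$ with $L$ independent $\mathcal N(0,\mathbf I+\beta\mathbf P)$ rows, which it may encode arbitrarily. Put $\Delta=\sqrt L+\sqrt M+2\sqrt{\ln(Kd)}$.

**Corollary 3.** In this model, Lemma 1 holds with

$$J\le\frac{\beta^2\Delta^2}{1+\beta}(2\mathcal J^\star+4).$$

*Proof:* See Appendix F.

The pooled samples have information $KLd\beta^2/(1+\beta)$. If $L\ge M+\ln(Kd)$, then $\Delta^2=O(L)$. The converse therefore carries over up to constants, with $(1+\beta)/(L\beta^2)$ in place of $\sigma_{\rm d}^2$.

## VI. Concluding Remarks

The two kinds of CSI play very different roles in one-shot DPCA. In the regime of Theorem 4, a server that ignores the channel is order-optimal. Devices that lack one sign each lose all but a logarithmic part of the gain from superposition, whatever code they use. This conclusion needs neither time variation of the channel nor uncertainty at the receiver.

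One case remains open. We conjecture that $\mathcal J=O(C\ln K)$ for $K\ge2$, uniformly in the dimension and in $\gamma\ge1$. Theorem 1 proves this when either the dimension or the SNR is bounded, and gives $O(C\sqrt K)$ otherwise.

## Appendix

### A. Proof of Lemma 1

Fix the observation, and hence $\tilde{\mathbf P}$. Put $f=\operatorname{tr}(\tilde{\mathbf P}\mathbf P)$, and let $u_i$ be the $i$-th row of $\mathbf U$ written as a column. Given the other rows, $u_i$ is uniform on a sphere of dimension $N-M$. The field $F_i=(\mathbf I-\mathbf P)\tilde{\mathbf P}u_i$ is tangent to this sphere, and its divergence is

$$\operatorname{tr}((\mathbf I-\mathbf P)\tilde{\mathbf P})-(N-M)\,u_i^\top\tilde{\mathbf P}u_i .$$

These divergences sum to $M^2-Nf$. Also, $\sum_i\|F_i\|^2\le\|(\mathbf I-\mathbf P)\tilde{\mathbf P}\|_F^2=M-f$.

Let $\delta=\mathsf E[M-f]$, so that $d_{\rm ms}\ge2\delta$. The density $p$ is smooth in $\mathbf U$, being the integral of a bounded function against the Gaussian data density. Integration by parts and the Cauchy–Schwarz inequality give

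$$d-N\delta=\sum_i\mathsf E\langle F_i,\nabla_{u_i}\ln p\rangle\le\sqrt{\delta J}.$$

If $N\delta\le d$, squaring yields $d^2\le\delta(J+2Nd)$. If $N\delta>d$, the same inequality is immediate. ∎

### B. Proof of Lemma 2

*Construction.* Let $\mu$ be the law of $X$ on its finite support, and put $z_i(x)=\mathsf E[Z_i\mid X=x]$, where $Z_i$ now denotes a coordinate of $Z$. Let $\psi$ be the square root of the density of $W$, and put $\psi_x(y)=\psi(y-x)$. These are linearly independent unit vectors in real $L^2(\mathbb R^n)$, with

$$\langle\psi_x,\psi_{x'}\rangle=e^{-\|x-x'\|^2/8}.$$

On their span, define the symmetric operators

$$\rho=\sum_x\mu(x)\psi_x\psi_x^*,\qquad\rho_i=\sum_x\mu(x)z_i(x)\psi_x\psi_x^* .$$

Since $\rho$ is positive definite, there is a symmetric $\Lambda_i$ with $\Lambda_i\rho+\rho\Lambda_i=2\rho_i$. Write

$$\mu(x)\Lambda_i\psi_x=\sum_{x'}c_i(x,x')\psi_{x'} .$$

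Comparing coefficients gives $c_i(x,x')+c_i(x',x)=2\mu(x)z_i(x)1\{x=x'\}$. Thus every symmetric kernel $Q$ satisfies

$$\sum_{x,x'}c_i(x,x')Q(x,x')=\sum_x\mu(x)z_i(x)Q(x,x). \tag{10}$$

Define

$$\eta_i(w,\epsilon,x)=\frac1{\mu(x)\psi(w)}\sum_{x'}c_i(x,x')\,\psi\big(w+\epsilon(x-x')\big).$$

*Property 1.* Given $\epsilon$, the pair $(X,W+\epsilon X)$ has density $\mu(x)\psi(y-\epsilon x)^2$. Apply (10) with $Q=\psi(y-\epsilon x)\psi(y-\epsilon x')$. The result is

$$\sum_x\mu(x)\psi(y-\epsilon x)^2\,\eta_i(y-\epsilon x,\epsilon,x)=\sum_x\mu(x)\psi(y-\epsilon x)^2z_i(x),$$

which is the claim.

*Property 2.* The kernel $Q=\psi(w+x-x')+\psi(w-x+x')$ is symmetric and has diagonal $2\psi(w)$. By (10),

$$\sum_{e=\pm1}\mathsf E[\eta_i\mid W=w,\epsilon=e]=2\,\mathsf EZ_i=0 .$$

*Property 3.* Since $\eta(w,-1,x)=\eta(-w,1,x)$, both signs give

$$\mathsf E[\eta_i^2\mid\epsilon]=\sum_x\mu(x)\|\Lambda_i\psi_x\|^2=\operatorname{tr}(\rho\Lambda_i^2).$$

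Let $\{e_j\}$ be an orthonormal eigenbasis of $\Lambda_i$, with eigenvalues $\lambda_j$. Given $(Z,X)$, draw an index $O_i$ equal to $j$ with probability $\langle e_j,\psi_X\rangle^2$. Then

$$\mathsf E[Z_i\mid O_i=j]=\frac{\langle e_j,\rho_ie_j\rangle}{\langle e_j,\rho e_j\rangle}=\lambda_j .$$

By (3) and the independence of the coordinates of $Z$,

$$\operatorname{tr}(\rho\Lambda_i^2)\le2I(Z_i;O_i)\le2I(Z_i;O_i\mid Z_1,\dots,Z_{i-1}).$$

Let $S(\rho)=-\operatorname{tr}(\rho\ln\rho)$. Holevo's theorem [15] states that if a density matrix $\rho_V$ depending on a random variable $V$ is measured in a fixed basis, then the outcome has mutual information at most $S(\mathsf E\rho_V)-\mathsf ES(\rho_V)$ with $V$. Put $\rho^{(i)}=\mathsf E[\psi_X\psi_X^*\mid Z_1,\dots,Z_i]$. Applying the theorem conditionally and telescoping, as in [16], we obtain

$$\sum_i\operatorname{tr}(\rho\Lambda_i^2)\le2\sum_i\mathsf E\big[S(\rho^{(i-1)})-S(\rho^{(i)})\big]\le2S(\rho).$$

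It remains to bound $S(\rho)$. The vectors in $\ell^2(\mathbb N_0^n)$ with coordinates

$$\prod_{t=1}^ne^{-x_t^2/8}\frac{(x_t/2)^{j_t}}{\sqrt{j_t!}},\qquad j\in\mathbb N_0^n,$$

have the same inner products as the $\psi_x$. In this representation, the diagonal of $\rho$ is the law of a vector whose entries, given $X$, are independent Poisson variables with means $X_t^2/4$. The entropy of a density matrix is at most that of its diagonal. A nonnegative integer variable of mean $x$ has entropy at most $g_0(x)$. Subadditivity and concavity give $S(\rho)\le n\,g_0(\mathsf E\|X\|^2/(4n))$. ∎

### C. Proof of (7)

Since $\mathcal J$ is a sum over coordinates, it suffices to treat $d=1$. We add the devices one at a time. Let $Y_k=W+\sum_{j\le k}\epsilon_jX_j$, and let $\mathcal J_k$ be the quantity (2) for the first $k$ devices. Put

$$I_k=I(X_k;Y_k\mid\epsilon)=h(Y_k\mid\epsilon)-h(Y_{k-1}\mid\epsilon),$$

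so that $\sum_kI_k\le C$.

Fix $k$ and condition on the earlier signs. We average over them at the end. Let $f$ be the density of $Y_{k-1}$, and let $\phi(v)=\mathsf E[\sum_{j<k}Z_j\mid Y_{k-1}=v]$. Drop the subscript from $(Z_k,X_k,\epsilon_k)$.

For fixed $(y,\epsilon)$, let $\langle\cdot\rangle$ denote expectation under the prior law of $(Z,X)$. Define

$$q=\frac{f(y-\epsilon X)}{\langle f(y-\epsilon X)\rangle},\quad\bar\phi=\langle q\,\phi(y-\epsilon X)\rangle,\quad\phi_0=\phi(y-\epsilon X)-\bar\phi,\quad\nu=\langle\sqrt q\rangle .$$

Below, $\mathsf E$ averages over $(y,\epsilon)$ distributed as $(Y_k,\epsilon_k)$. The new conditional mean is $\bar\phi+\langle qZ\rangle$. Since $\mathsf E[\phi(Y_{k-1})Z]=0$, expanding its square gives

$$\mathcal J_k-\mathcal J_{k-1}=\mathsf E\langle qZ\rangle^2-\mathsf E\langle q\phi_0^2\rangle-2\,\mathsf E\langle q\phi_0Z\rangle. \tag{11}$$

The sign enters through the kernel

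$$Q(x,x')=\frac12\sum_{e=\pm1}\int\sqrt{f(v)f(v+e(x-x'))}\,\phi(v)\,dv,$$

which is symmetric. Let $X'$ be an independent copy of $X$. The identity $\mathsf E[Z(Q(X,X')-Q(X',X))]=0$ reads

$$\mathsf E\big[\nu\langle\sqrt q\,\phi_0Z\rangle-\langle\sqrt qZ\rangle\langle\sqrt q\,\phi_0\rangle\big]=0,$$

where the terms containing $\bar\phi$ have cancelled. Therefore

$$\mathsf E\langle q\phi_0Z\rangle=\mathsf E\langle\sqrt q\,\phi_0\,\xi\rangle,\qquad\xi=(\sqrt q-\nu)Z+\langle(\sqrt q-\nu)Z\rangle .$$

By completing the square, the last two terms of (11) sum to at most

$$\mathsf E\langle\xi^2\rangle\le4\,\mathsf E\langle(\sqrt q-\nu)^2Z^2\rangle .$$

For $\tau\ge0$, use $Z^2\le\tau+(Z^2-\tau)_+$. The first part is controlled by

$$\langle(\sqrt q-\nu)^2\rangle=1-\nu^2\le-2\ln\nu\le\langle q\ln q\rangle,$$

whose mean is $I_k$. For the second, use $(\sqrt q-\nu)^2\le q+1$ and $\mathsf E(Z^2-\tau)_+\le2e^{-\tau/2}$. Finally, the first term of (11) is at most $2I_k$ by (3). Thus

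$$\mathcal J_k-\mathcal J_{k-1}\le(2+4\tau)I_k+16e^{-\tau/2}.$$

Summing over $k$ with $\tau=2\ln(1+K/C)$ proves (7). ∎

### D. Proof of (8)

We construct from each $X_k$ an auxiliary observation that carries little information, but from which the contribution of device $k$ to $\varphi$ can be estimated. It rests on the identity $(A+x)+(B-x)=A+B$, as in Ruzsa's triangle inequality [20]. It also uses the fact that $2r$ samples supply $r^2$ pairs, as in the sampling argument of Katz and Trevisan [21].

*Notation.* Split $W=W'+W''$ into independent halves of covariance $\mathbf I/2$, and put $\zeta_j=(\epsilon_j,X_j)$. For a set $\mathcal S$ of devices, define

$$\varphi_{\mathcal S}=\mathsf E[\varphi\mid W',\zeta_{\mathcal S}],\qquad h_{\mathcal S}=h\Big(W'+\sum_{j\in\mathcal S}\epsilon_jX_j\,\Big|\,\epsilon\Big).$$

By independence, $\varphi_{\mathcal S}$ is a function only of the signs in $\mathcal S$ and the sum $W'+\sum_{j\in\mathcal S}\epsilon_jX_j$. The same function results if $W''$ replaces $W'$. Likewise, $\varphi_{-k}=\mathsf E[\varphi\mid W,(\zeta_j)_{j\ne k}]$ depends only on the other signs and $Y-\epsilon_kX_k$. We suppress the sign arguments.

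*Two averages.* For each $k$, let $\mathcal A$ be a uniformly random subset of the other devices, and let $\mathcal B$ be its complement among them.

The increment $h_{\mathcal S}-h_{\mathcal S\setminus k}$ is the information that the partial sum carries about $X_k$. It decreases as $\mathcal S$ grows, so

$$\sum_{k\in\mathcal S}(h_{\mathcal S}-h_{\mathcal S\setminus k})\le h_{\mathcal S}-h_\emptyset\le\frac n2\ln\Big(1+\frac2n\sum_{k\in\mathcal S}\mathsf E\|X_k\|^2\Big).$$

Averaging over a uniform $\mathcal S$ gives

$$\sum_k\mathsf E[h_{\mathcal A\cup k}-h_{\mathcal A}]\le2C. \tag{12}$$

Next, take the orthogonal Hoeffding decomposition [22] of $\mathsf E[\varphi\mid W',\zeta]$ in the variables $\zeta_j$, given $W'$. Write its terms as $f_{\mathcal T}$, so that $\varphi_{\mathcal S}=\sum_{\mathcal T\subseteq\mathcal S}f_{\mathcal T}$. Then

$$\sum_k\mathsf E\|\varphi_{\mathcal A\cup k}-\varphi_{\mathcal A}\|^2=\sum_{\mathcal T}|\mathcal T|\,2^{1-|\mathcal T|}\,\mathsf E\|f_{\mathcal T}\|^2\le\mathcal J. \tag{13}$$

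*The auxiliary observation.* Let $A_1,\dots,A_r$ be copies of $W'+\sum_{j\in\mathcal A}\epsilon_jX_j$. Let $B_1,\dots,B_r$ be copies of $W''+\sum_{j\in\mathcal B}\epsilon_jX_j$. Given the partition, all copies are independent of each other and of device $k$, and each has fresh signs.

Let $O_k$ consist of the partition, all these signs, $\epsilon_k$, and the $2r$ vectors

$$A_i+\epsilon_kX_k,\qquad B_j-\epsilon_kX_k .$$

Given the partition and the signs, these vectors are conditionally independent given $X_k$. Their information about $X_k$ is therefore subadditive. By (3) and (12),

$$\sum_k\mathsf E\|\mathsf E[Z_k\mid O_k]\|^2\le8rC. \tag{14}$$

Since $O_k$ determines every $A_i+B_j$, the following is a function of $O_k$:

$$\Gamma_k=\frac1{r^2}\sum_{i,j}\big[\varphi_{\mathcal A\cup k}(A_i+\epsilon_kX_k)+\varphi_{\mathcal B\cup k}(B_j-\epsilon_kX_k)-\varphi_{-k}(A_i+B_j)\big].$$

In the second term, the sign argument of device $k$ is $-\epsilon_k$, which is again a fair sign. Each of the first two terms thus has expected inner product $\mathsf E\langle Z_k,\varphi\rangle$ with $Z_k$. The third is independent of $Z_k$. Hence

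$$\sum_k\mathsf E\langle Z_k,\Gamma_k\rangle=2\mathcal J. \tag{15}$$

*Variance.* Put $R_{ij}=\varphi_{-k}(A_i+B_j)-\varphi_{\mathcal A}(A_i)-\varphi_{\mathcal B}(B_j)$. Because $\mathsf E\varphi=0$, this is an orthogonal projection of a copy of $\varphi$, and its conditional mean given either of its two copies vanishes. The $R_{ij}$ are therefore orthogonal, and their average has second moment at most $\mathcal J/r^2$.

Now $\Gamma_k$ is the sum of two averages of increments of the kind in (13), minus the average of the $R_{ij}$. The triangle inequality gives

$$\Big(\sum_k\mathsf E\|\Gamma_k\|^2\Big)^{1/2}\le\Big(2+\frac{\sqrt K}r\Big)\sqrt{\mathcal J}.$$

Combining this with (14) and (15) through the Cauchy–Schwarz inequality yields

$$\mathcal J\le2C\,(4r+4\sqrt K+K/r).$$

The integer $r=\lceil\sqrt K/2\rceil$ lies in $[\sqrt K/2,\sqrt K]$, where $4r+K/r\le5\sqrt K$. This proves (8). ∎

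### E. Proof of Theorem 3

Put $\theta=\mathbf R\operatorname{vec}(\mathbf U)/\sigma_{\rm d}$ and $v=1/(N\sigma_{\rm d}^2)\le1/(4\ln K)$. The vector $\theta$ is uniform on a sphere, with variance $v$ per coordinate. Writing a Gaussian vector as radius times direction shows that the even mixed moments of $\theta$ are at most those of $\mathcal N(0,v\mathbf I)$. Given $\mathbf R$, the transmitted signs are independent with means $m_i=m(\theta_i)$, and $|m_i|\le|\theta_i|$.

Fix a word position, and let $K_s$ be the number of devices whose word is $s$. Each device occupies exactly one of the corresponding slots. Given the words, the vectors $\mathbf y_s$ are therefore independent $\mathcal{CN}(0,(1+E_{\rm p}K_s)\mathbf I)$.

The conditional mean of $\hat m_i$ is $\sum_ss_iK_s/K$. This is the average of the $K$ signs, whose mean square deviation from $m_i$ is at most $1/K$. The conditional variance of $\hat m_i$ is

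$$\frac{\sum_s(1+E_{\rm p}K_s)^2}{K^2E_{\rm p}^2N_{\rm r}}=\frac{1+2\gamma}{\gamma^22^\ell N_{\rm r}}+\frac{\sum_sK_s^2}{K^2N_{\rm r}}.$$

Two distinct devices have the same word with probability

$$2^{-\ell}\,\mathsf E\prod_i(1+m_i^2)\le2^{-\ell}(1+v)^\ell\le2^{1-\ell}.$$

Hence $\mathsf E\sum_sK_s^2\le K+2^{1-\ell}K^2$, and

$$\mathsf E(\hat m_i-m_i)^2\le2B_0,\qquad B_0=\frac1K+\frac{(1+1/\gamma)^2}{N_{\rm r}2^\ell}.$$

Since $m'\ge1/2.1$ on $[-1,1]$, we have

$$|\hat\theta_i-\theta_i|\le2.1\,|\hat m_i-m_i|+(|\theta_i|-1)_+ .$$

The moment comparison gives $\Pr(|\theta_i|>t)\le2e^{-t^2/(2v)}$. Integrating this tail,

$$\mathsf E(|\theta_i|-1)_+^2\le4ve^{-1/(2v)}\le1/K .$$

It follows that $\mathsf E(\hat\theta_i-\theta_i)^2\le20B_0$. Summing over the $MN$ coordinates and applying (9) completes the proof. ∎

### F. Proof of Corollary 3

The proof of Lemma 1 is unchanged. The score of device $k$ in the directions $\mathbf U^\perp$ is $\beta(1+\beta)^{-1/2}\mathbf A_k^\top\mathbf B_k$. Here $\mathbf A_k=\mathbf S_k\mathbf U^\top/\sqrt{1+\beta}$ and $\mathbf B_k=\mathbf S_k\mathbf U^{\perp\top}$ are independent standard Gaussian matrices.

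Let $\bar{\mathbf A}_k=\Delta^{-1}\mathbf A_k1\{\|\mathbf A_k\|\le\Delta\}$. With a fresh standard Gaussian matrix $\mathbf B_k'$ of size $M\times(N-M)$, put

$$Z_k=\bar{\mathbf A}_k^\top\mathbf B_k+(\mathbf I-\bar{\mathbf A}_k^\top\bar{\mathbf A}_k)^{1/2}\mathbf B_k' .$$

This matrix is standard Gaussian, and $\mathsf E[Z_k\mid\mathbf S_k]=\bar{\mathbf A}_k^\top\mathbf B_k$. By Theorem 1, the conditional mean of $\Delta\sum_k\bar{\mathbf A}_k^\top\mathbf B_k$ given the server's observation and $\mathbf U$ has second moment at most $\Delta^2\mathcal J^\star$.

We have $\Pr(\|\mathbf A_k\|>\sqrt L+\sqrt M+t)\le e^{-t^2/2}$ [23], so truncation occurs with probability at most $(Kd)^{-2}$. The discarded terms are independent and centered. By the Cauchy–Schwarz inequality, their sum has second moment

$$K(N-M)\,\mathsf E\big[\|\mathbf A_1\|_F^2;\ \|\mathbf A_1\|>\Delta\big]\le\sqrt3\,L\le2\Delta^2 .$$

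Adding the two parts with $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ proves the claim. ∎
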